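# Tight Community Detection among Nearly Quadratically Many Scattered Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A network may contain a small set of tight nodes that form communities, surrounded by scattered nodes that do not. Known guarantees for finding the tight nodes efficiently require either that the scattered nodes be few or that the edges leaving the tight set be random. We remove both requirements. Let $n$ tight nodes follow a dense stochastic block model. An adversary who knows which nodes are tight, but not their labels, chooses every edge that touches the $m$ scattered nodes. For every $\varepsilon>0$ and $m\le n^{2-\varepsilon}$, we give a polynomial-time algorithm that lists candidates, one of which is exactly the tight set with its communities. A list is unavoidable, and the exponent 2 is optimal under the planted clique conjecture, even for Erdős–Rényi scattered nodes. The result also holds for degree-corrected block models and graphons.

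## 1. Introduction

Community detection looks for groups of nodes with similar connection patterns. Such groups often cover only part of a network (Zhao et al., 2011), and that part can be small. A few protein modules lie inside a much larger interaction network, and a few working groups inside a much larger email network. Deng et al. (2024) call the members of the groups *tight* and the remaining nodes *scattered*, and ask for a method that separates the two.

Scattered nodes carry no information about the communities, but they need not resemble noise. They may form cliques, act as hubs, copy one another, or direct their edges at the tight set. The natural question is therefore how many scattered nodes an efficient method can tolerate when their only known property is that their edges ignore the community labels.

Earlier guarantees restrict either the number of scattered nodes or their edges. Deng et al. (2024) allow at most as many scattered nodes as the smallest community has members, and bound their edge probabilities. Their theorem controls co-membership errors between tight nodes, while the identification of scattered nodes is argued informally. Cai & Li (2015) allow arbitrary outliers, but also need their number to be at most of the order of the smallest community. Robust methods for sparse graphs tolerate a small constant fraction of corruptions (Liu & Moitra, 2022; Ding et al., 2025; Hopkins et al., 2026). Miao & Li (2023) identify a general core exactly when the periphery has independent edges of Erdős–Rényi or configuration type.

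The closest results with a vanishing fraction of good nodes concern semirandom planted cliques (Feige & Kilian, 2001). In a graph on $N$ nodes, such cliques can be listed at size about $N^{2/3}$ (Charikar et al., 2017), $N^{1/2+\varepsilon}$ (Buhai et al., 2023), and $\sqrt N\log^2N$ (Błasiok et al., 2024). These results rely on independent random edges between the planted set and the rest, in some cases followed by deletions. If those edges are also worst-case, finding a clique of size $N^{1-\varepsilon}$ is NP-hard (Håstad, 1999; Zuckerman, 2007).

In this work, we show that hidden labels can replace all randomness in the edges. Our algorithm, residual tight search (RTS), lists the exact tight set in polynomial time whenever $n\ge N^{1/2+\varepsilon}$, although every edge outside the tight block is adversarial. This matches the conjectured optimal exponent for a purely random background. The tight nodes need not follow a block model, so the result also answers, for dense graphs and with list output, the question about graphons raised by Deng et al. (2024).

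RTS borrows the use of entrywise products of adjacency rows from Błasiok et al. (2024). It also uses matching pursuit (Mallat & Zhang, 1993), a description-length union bound (Blumer et al., 1987), and exhaustive sampling (Arora et al., 1995). The main new idea is to learn the background from a sample too small to contain a tight node. What is learned in this way can be subtracted without erasing the communities.

## 2. Model Setup

Let $A\in\{0,1\}^{N\times N}$ be the adjacency matrix of an undirected graph without self-loops on $V=\mathcal T\cup\mathcal S$. There are $n$ tight nodes in $\mathcal T$ and $m=N-n$ scattered nodes in $\mathcal S$. The *background* consists of all entries of $A$ with at least one index in $\mathcal S$.

**Tight nodes.** In the stochastic block model (SBM), tight nodes receive independent labels $z_i$ from a fixed positive distribution $\pi$ on $[K]$. They connect independently with probabilities $B_{z_iz_j}$, where $B$ is fixed. More generally, we allow independent and identically distributed latent variables $x_i$, and conditionally independent edges
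$$A_{ij}\sim\mathrm{Bernoulli}\big(\psi_i\psi_j\,w(x_i,x_j)\big),\qquad i<j\text{ in }\mathcal T. \tag{1}$$
Here $w$ is a symmetric $[0,1]$-valued graphon and the $\psi_i\in[\psi_0,1]$ are fixed degree parameters, with $\psi_0>0$.

**Blind scattered nodes.** The background may depend on $\mathcal T$ and on all model parameters. It must only be independent of the labels or latent variables. This is the general stochastic block model of Cai & Li (2015) with one added independence condition. It includes:

- the Erdős–Rényi, inhomogeneous and heterogeneous-degree types of Deng et al. (2024), at any density;
- cliques, hubs, duplicated nodes and decoy communities;
- any deterministic pattern designed to hide $\mathcal T$.

Some such condition is necessary. If scattered nodes could see the labels, they could follow the same SBM as the tight nodes, and $A$ would say nothing about $\mathcal T$.

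**List recovery.** A blind background can contain independent copies of the tight model, so no single estimate can be right in general. The goal is a list of sets, one of which equals $\mathcal T$.

## 3. Residual Tight Search

RTS repeatedly shrinks a candidate set $U$ while keeping almost all tight nodes. It first removes strong correlations between columns of $A$. After that, the entrywise product of 16 typical rows has a small sum, whereas the product of 16 tight rows often has a large one. Replacing typical rows by tight rows one at a time gives a test that favors tight nodes.

**Parameters.** The algorithm is given $n$ and the constants $K,\kappa$ of Section 4. Set
$$t=16,\qquad c=\frac{\kappa^2(\kappa/6)^{t}}{2K},\qquad \eta=\frac c{24},\qquad c'=\frac{c}{24t},\qquad D_0=e^{\sqrt{\log N}}.$$
For round $r\ge1$, set
$$\eta_r=\frac{\eta}{2r^2},\qquad R_r=\Big\lceil \frac K{c'}\log\frac1{\eta_r}\Big\rceil,\qquad \sigma_r=\frac{\sigma_0}{r^2},$$
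where the constant $\sigma_0\in(0,1]$ is small enough that
$$\sum_{r\ge1}4\sigma_r\big(1+(t+1)R_r\big)\le \eta^2/128. \tag{2}$$
When a set $U$ is processed in round $r$, write $\sigma=\sigma_r$, $R=R_r$, and
$$u=|U|,\quad D=\frac un,\quad \Lambda=\frac{n^2}u,\quad \tau=D^{-1/7},\quad g=\min\{\Lambda^{1/3},1/\tau\},$$
$$\gamma=\tau^3/4,\qquad H=\lfloor\sigma/\gamma\rfloor,\qquad M=\lceil\tau^{-2}\log^2N\rceil .$$

**Residual construction.** Maintain a prediction $\hat A\in[0,1]^{N\times N}$, initially zero, and its residual $W=A-\hat A$. Draw $h$ uniformly from $\{0,\dots,H-1\}$. In each pass $b=0,\dots,h$, do the following.

1. Sample $M$ rows independently and uniformly from $U$. For all $s,s'\in V$, let $\hat G_{ss'}$ be the average of $W_{ls}W_{ls'}$ over the sampled rows $l$, rounded to the nearest multiple of $1/N$. If $b=h$, stop.
2. Make each node of $V$ a *center* for this pass independently with probability $\gamma$.
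3. For each column $s$, let $s^*$ be a center of this pass maximizing $|\hat G_{ss^*}|$, with ties broken by index. If $s^*$ exists and $|\hat G_{ss^*}|\ge\tau$, replace $\hat A_{ls}$ by $\hat A_{ls}+\hat G_{ss^*}W_{ls^*}$, truncated to $[0,1]$, for every $l\in V$. All columns are updated simultaneously.

A column $s$ is *heavy* in a pass if
$$\sum_{s'\in V}\hat G_{ss'}^2\,\mathbb 1\{|\hat G_{ss'}|\ge\tau\}>g,$$
and *light* otherwise. Unless a pass is specified, these terms and the matrices $\hat A,W,\hat G$ refer to pass $h$.

**Product tests.** Include each node of $V$ in a set $\mathcal C_0$ independently with probability $\sigma$. Let $\mathcal C$ be the set of light columns in $\mathcal C_0\cap U$, and define
$$f(i,i';l_1,\dots,l_t)=\sum_{s\in\mathcal C}A_{is}A_{i's}\prod_{a=1}^tW_{l_as}.$$
Call a value of $f$ *large* if $|f|\ge c\sigma n$. Draw $M$ independent uniform *reference tuples* $y\in U^t$. Let $\hat p_a(i,i';l_1,\dots,l_a)$ be the fraction of them for which $f(i,i';l_1,\dots,l_a,y_{a+1},\dots,y_t)$ is large.

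A *test* consists of a tuple of *pivots* $(i,i',l_1,\dots,l_{t-1})$ and a position $a\in[t]$. It accepts the nodes $l\in U$ with
$$\hat p_a(i,i';l_1,\dots,l_{a-1},l)\ge\theta_a/2,\qquad\text{where }\theta_a=g^{a/t-1}.$$

**Branching.** Draw $R$ batches, each of $\lceil D^{t+2}\rceil$ independent uniform pivot tuples from $U^{t+1}$. For every way of choosing at most one test from each batch, form the union $U'$ of the accepted sets. Keep $U'$ as a *child* of $U$ if $|U'|\le g^{-1/32}u$.

**Voting.** The procedure $\mathrm{Vote}(U,D,L)$ includes each node of $U$ in a set $Q$ independently with probability $L/n$. It returns nothing if $|Q|>2DL$. Otherwise, for every $Q'\subseteq Q$ with $|Q'|\le2L$ and all $y^1,\dots,y^K\in\{\pm1\}^{Q'}$, it returns
$$\Big\{v\in V:\ \max_k\sum_{j\in Q'}A_{vj}y^k_j\ge\kappa L/2\Big\}.$$

> **Algorithm 1. Residual Tight Search (RTS)**
>
> **Input:** $A$, $n$, $K$, $\kappa$. **Output:** a list of subsets of $V$.
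>
> **Step 1.** Grow a tree whose root, in round 1, is $V$. A set $U$ with $|U|\le D_0n$ is a leaf. For any other set in round $r$, run residual construction, product tests and branching. Its children belong to round $r+1$.
>
> **Step 2.** For each leaf $U$, run $\mathrm{Vote}(U,D_0,\lceil80\kappa^{-2}\sqrt{\log N}\rceil)$ and intersect each returned set with $U$.
>
> **Step 3.** For each set $U'$ from Step 2, output all sets returned by $\mathrm{Vote}(U',2,\lceil80\kappa^{-2}\log N\rceil)$.

## 4. Theoretical Properties

Fix an integer $K$ and $\kappa\in(0,1]$. Limits are taken as $N\to\infty$, and implicit constants depend only on $K$ and $\kappa$.

**Assumption 4.1 (Blind scattered nodes).** The set $\mathcal T$ and the background are fixed first. Then hidden vectors $\xi^1,\dots,\xi^K$ are drawn, each uniform on $\{\pm1\}^{\mathcal T}$, with any joint distribution.

The vectors $\xi^k$ play the role of community labels. A random background that is independent of them is covered by conditioning.

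**Assumption 4.2 (Informative tight nodes).** With probability $1-o(1)$, every $i\in\mathcal T$ satisfies
$$\max_k\sum_{j\in\mathcal T}A_{ij}\xi^k_j\ge\kappa n. \tag{3}$$

Nothing else is required of the edges inside $\mathcal T$. Subject to (3), an adversary may choose them after seeing the hidden vectors.

**Assumption 4.3 (Number of scattered nodes).** $m=o(n^2)$.

The following lemma is the main step.

**Lemma 4.4.** *Under Assumptions 4.1–4.3, with probability $1-o(1)$ some leaf $U$ of the tree satisfies $|\mathcal T\setminus U|\le\eta n$.*

The proof is in Appendix B.1. The lemma raises the proportion of tight nodes from as little as about $N^{-1/2}$ to order $e^{-\sqrt{\log N}}$. At that proportion, exhaustive sampling takes polynomial time.

**Theorem 4.5.** *Under Assumptions 4.1–4.3, the output of RTS contains $\mathcal T$ with probability $1-o(1)$. Its running time, and hence its list size, is*
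$$N^{O(J\log J)},\qquad J=2+\log\frac{\log N}{\log(n^2/N)} .$$
*This is polynomial if $m\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$. It is $N^{O(\log\log N\,\log\log\log N)}$ for every $m=o(n^2)$.*

The proof is in Appendix B.2. It also shows that the background may depend on any summary of the hidden vectors of at most $\eta^2n/128$ bits, provided the rule mapping summaries to backgrounds is fixed in advance. The theorem applies to the models of Section 2 as follows.

**Corollary 4.6.** *Let the tight nodes follow (1), let the background be independent of the latent variables, and let $m=o(n^2)$. Suppose that every section $w(x,\cdot)$ has variance at least $v>0$ and lies within $L^1$ distance $v/2$ of one of $K$ fixed sections. Then the conclusion of Theorem 4.5 holds with $\kappa=\psi_0^2v/4$. For an SBM in which the rows of $B$ are distinct and none is constant, the list can be made to contain $\mathcal T$ together with its exact partition into communities.*

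The proof is in Appendix B.3. Variances and distances are taken under the latent distribution. The hypothesis holds for every continuous graphon on a compact space with no almost surely constant section. It also holds for every degree-corrected SBM of the form (1) with no constant row. A node with a constant section has no preference among the latent types, so excluding such nodes is natural.

Our last result shows which features of Theorem 4.5 are necessary. The *planted clique conjecture* states that, for fixed $\varepsilon>0$ and $N=\lceil n^{2+\varepsilon}\rceil$, no randomized polynomial-time algorithm finds an $n$-clique planted in $G(N,1/2)$ with probability at least $1/2$.

**Proposition 4.7.**

*(a) Consider two equally likely communities with fixed edge probabilities $p>q$, and let all background edges be independent with probability $(p+q)/2$. Under the planted clique conjecture, no polynomial-time algorithm lists $\mathcal T$ with probability at least $1/2$ when $N=\lceil n^{2+\varepsilon}\rceil$.*

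*(b) Fix an even $d$ dividing $n$. There is a distribution over instances satisfying Assumptions 4.1 and 4.2, with $K=2$ and $\kappa=1/(2d)$, on which any list of size $\ell$ contains $\mathcal T$ with probability at most $\ell/\lfloor N/n\rfloor^d$.*

The proof is in Appendix B.4. Hardness of the kind in (a) is known (Brennan et al., 2018), and we include a short reduction for completeness. Together with Theorem 4.5, it shows that worst-case blind scattered nodes and Erdős–Rényi scattered nodes have the same critical exponent, assuming the conjecture. Part (b) shows that the list must be polynomially long, with an exponent that grows as $\kappa$ decreases.

## 5. Discussion

The result has three limitations. First, $\kappa$ is a constant, so the tight block is dense. The corresponding threshold for sparse graphs remains open, and the theorem does not subsume the sparse results cited in Section 1. Second, the exponent in the running time is very large. RTS establishes what is possible in polynomial time, and we report no experiments. Third, the lower bound on $m$ is conditional, and our running time is slightly superpolynomial when $m=n^{2-o(1)}$.

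It would be interesting to obtain polynomial time for all $m=o(n^2)$, and to determine the smallest possible list size for a given block model.

## A. Preliminary Notations and Lemmas

### A.1. Details of Notation

Assumptions 4.1–4.3 are in force through Appendix B.2, and $N$ is sufficiently large. In particular $N\le n^2$, so $D\le n$. We always have $|W_{ls}|\le1$.

For a set $U$ being processed, the quantities $\hat G$ and $\hat p_a$ estimate
$$G_{ss'}=\frac1u\sum_{l\in U}W_{ls}W_{ls'},\qquad p_a(i,i';l_1,\dots,l_a)=\mathbb P\big(f(i,i';l_1,\dots,l_t)\text{ is large}\big),$$
where $l_{a+1},\dots,l_t$ are independent and uniform in $U$, and $0\le a\le t$. Thus $p_t\in\{0,1\}$, and $p_{a-1}$ is the average of $p_a$ over $l_a\in U$. We also write $\theta_0=1/g$.

### A.2. Useful Lemmas

The first lemma says that objects with short descriptions cannot correlate with the hidden vectors.

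**Lemma A.1 (Short descriptions).** *Fix a map, independent of the hidden vectors, from binary strings of length at most $\eta^2n/64$ to pairs $(x,Y)\in[-1,1]^{\mathcal T}\times[-1,1]^{\mathcal T\times\mathcal T}$. With probability at least $1-8Ke^{-\eta^2n/64}$, every pair in its range satisfies*
$$|x^\top\xi^k|\le\eta n\quad\text{and}\quad|(\xi^k)^\top Y\xi^k|\le\eta n^2\qquad\text{for all }k .$$

*Proof.* Fix $x$, $Y$ and $k$. By Hoeffding's inequality, the first bound fails with probability at most $2e^{-\eta^2n/2}$. The quadratic form has mean $\operatorname{tr}Y$, whose absolute value is at most $n\le\eta n^2/2$. Flipping one sign changes the form by at most $4n$. By McDiarmid's inequality, the second bound fails with probability at most $2e^{-\eta^2n/32}$. Take a union bound over $k$ and the at most $2e^{\eta^2n/64}$ strings. □

The second lemma controls the shape of the tree.

**Lemma A.2 (Schedule).** *The tree has depth at most $r_{\max}=O(\log\log N)$ and contains $N^{O(J\log J)}$ sets. There are deterministic numbers $g_r^*$ such that $g\ge g^*_r$ for every set processed in round $r$, and*
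$$\sum_{r\le r_{\max}}r^{32}/g_r^*\to0 .$$
*Consequently, uniformly over processed sets, $\sigma g\to\infty$ and $g^{1/32}\ge4R$.*

*Proof.* Follow a branch, and index its parameters by the round. We have
$$\Lambda_{r+1}\ge g_r^{1/32}\Lambda_r,\qquad D_{r+1}\le g_r^{-1/32}D_r .$$
Since $\Lambda_1=n^2/N\to\infty$ and processed sets have $D>D_0$, induction gives $g_r^{1/32}\ge2$ and
$$g_r\ge g_r^*:=\min\{(2^{r-1}\Lambda_1)^{1/3},D_0^{1/7}\}.$$

The rounds with $g_r=\Lambda_r^{1/3}$ come first, because $\Lambda_r$ increases and $D_r$ decreases. Each of them multiplies $\log\Lambda$ by at least $1+1/96$. Since $\Lambda\le N$ for processed sets, there are $r_1=O(J)$ such rounds. Each later round multiplies $\log D$ by at most $1-1/224$. This proves the depth bound. The stated sum therefore tends to zero, and the last claim follows from $R_r=O(\log(r+1))$.

A processed set has at most $(t\lceil D^{18}\rceil+1)^R\le D^{19R}$ children. Along every branch,
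$$\sum_rR_r\log D_r=O(\log N)\Big(\sum_{r\le r_1}\log(r+1)+\sum_{j\ge0}\big(\tfrac{223}{224}\big)^j\log(r_1+j+2)\Big)=O(J\log J\,\log N).$$
This bounds the size of the tree. □

The third lemma analyzes voting.

**Lemma A.3 (Voting).** *Suppose that (3) holds and that*
$$\Big|\sum_{j\in\mathcal T}A_{sj}\xi_j^k\Big|\le\eta n\qquad\text{for all }s\in\mathcal S\text{ and all }k. \tag{4}$$
*Let $|\mathcal T\setminus U|\le2\eta n$ and $|U|\le Dn$, with $D\ge1$ and $L\le n$. In $\mathrm{Vote}(U,D,L)$, let $\hat{\mathcal T}$ be the set defined by $Q'=Q\cap\mathcal T$ and $y^k=\xi^k|_{Q'}$. Then $\hat{\mathcal T}$ is returned with probability at least $1-2e^{-L/3}$, and each node lies in $\hat{\mathcal T}\triangle\mathcal T$ with probability at most $Ke^{-\kappa^2L/40}$. On any input, at most $(eD2^K)^{2L}$ sets are returned.*

*Proof.* Chernoff's bound gives $|Q|\le2DL$ and $|Q\cap\mathcal T|\le2L$ with the stated probability. For a node $v$, the sum $\sum_{j\in Q\cap\mathcal T}A_{vj}\xi^k_j$ has independent terms and variance at most $L$. If $v$ is tight, its mean is at least $(\kappa-2\eta)L\ge3\kappa L/4$ for some $k$. If $v$ is scattered, its mean is at most $3\eta L\le\kappa L/4$ for every $k$. Bernstein's inequality bounds the probability of a one-sided deviation of $\kappa L/4$ by $e^{-\kappa^2L/40}$. Finally, there are at most $(eD)^{2L}$ choices of $Q'$ and $2^{2KL}$ choices of signs. □

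## B. Proof of Theoretical Guarantees

### B.1. Proof of Lemma 4.4

We select a branch $U_1=V,U_2,\dots$ that loses at most $\eta_rn$ tight nodes in round $r$. Since $\sum_r\eta_r<\eta$, this proves the lemma, and we may assume inductively that the current set $U$ satisfies $|\mathcal T\setminus U|\le\eta n$. The selection may use $\mathcal T$ and the hidden vectors, because the algorithm explores every branch.

Each set on the branch uses fresh randomness. We may therefore generate its centers and its set $\mathcal C_0$ by comparing the entries of one array $\omega$ with $\gamma$ and $\sigma$. The array consists of independent uniform variables on $[0,1]$, with separate entries for each round, pass and node. It is independent of the graph and the hidden vectors.

**Step 1: regular rounds.** Let $\mathcal T^*$ be the set of light columns in $\mathcal T\cap U$. Call a round *regular* if the following conditions hold.

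- **(R1)** $|\hat G-G|\le\tau/4$ entrywise in every pass, and $|\hat p_a-p_a|\le\tau/4$ for all $a\in[t]$ and all arguments.
- **(R2)** All sampled rows and all entries of the reference tuples are scattered nodes.
- **(R3)** At most $2\sigma n$ tight nodes are ever centers in this round, $|\mathcal T\cap\mathcal C_0|\le2\sigma n$, and $|U\cap\mathcal C_0|\le2\sigma u$.
- **(R4)** At most $\eta n$ tight columns are heavy.
- **(R5)** For all $l\in\mathcal T$ and all $k$,
$$\sum_{j\in\mathcal T\cap\mathcal C}W_{lj}\xi^k_j\ge\sigma\sum_{j\in\mathcal T^*}W_{lj}\xi^k_j-\eta\sigma n .$$

We claim that, given the graph, the hidden vectors and the earlier rounds, round $r$ is regular with probability $1-O(r^2/g)$.

Hoeffding's inequality and union bounds show that (R1), (R3) and (R5) fail with probability smaller than any power of $1/N$. For (R1), each sample is drawn after the quantity it estimates is fixed, and $M\tau^2\ge\log^2N$. For (R3), a node is ever a center with probability at most $\gamma H\le\sigma$. For (R5), the set $\mathcal C_0$ is drawn after $W$ and $\mathcal T^*$ are fixed.

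Condition (R2) concerns at most $(H+t)M\le\tau^{-6}$ uniform draws from $U$. Each is tight with probability at most $n/u=\tau^7$. So (R2) fails with probability at most $\tau\le1/g$.

For (R4), imagine performing all $H$ passes, including their updates. Fix a column $s$ and consider its energy $G_{ss}\in[0,1]$. Put $x_{s'}=\hat G_{ss'}^2\mathbb 1\{|\hat G_{ss'}|\ge\tau\}$. Truncation cannot increase $|W_{ls}|$, because $A_{ls}\in[0,1]$. If the estimates in a pass are accurate to within $\tau/4$, an update therefore lowers the energy by at least
$$2\hat G_{ss^*}G_{ss^*}-\hat G_{ss^*}^2G_{s^*s^*}\ \ge\ \hat G_{ss^*}^2-\tfrac\tau2|\hat G_{ss^*}|\ \ge\ x_{s^*}/2 .$$

Suppose that $s$ is heavy in this pass. Choose a minimal set $F$ with $\sum_{s'\in F}x_{s'}>g$. Its terms are at least $\tau^2$, so $|F|-1\le g/\tau^2\le\tau^{-3}$. Each $s'\in F$ is the only center in $F$ with probability $\gamma(1-\gamma)^{|F|-1}\ge\gamma/2$. These events are disjoint, so the expected drop in energy is at least $\gamma g/4$.

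Let $E_b$ be the event that the estimates in passes $0,\dots,b$ are accurate. Before the first inaccurate pass, the energy never increases and drops by at most 1 in total. Hence
$$\sum_{b<H}\mathbb P(E_b\text{ holds and }s\text{ is heavy in pass }b)\le\frac4{\gamma g}.$$
Since $h$ is uniform and $H\ge\sigma/(2\gamma)$, the corresponding probability at pass $h$ is at most $8/(\sigma g)$. By Markov's inequality, the probability that (R1) holds and (R4) fails is at most $8/(\eta\sigma g)=O(r^2/g)$. This proves the claim.

**Step 2: the branch has a short description.** Suppose that rounds $1,\dots,r$ are regular, and fix $\mathbf l=(l_1,\dots,l_t)\in\mathcal T^t$. Consider a decoder that knows $\mathcal T$, the background and $\omega$. We show that a string of at most $\eta^2n/64$ bits lets it compute the set $\mathcal C$ and the full rows $\hat A_{l_1\cdot},\dots,\hat A_{l_t\cdot}$ of round $r$.

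Call a node *marked* in a round if it is ever a center in that round or lies in $\mathcal C_0$. By (R3), at most $4\sigma n$ tight nodes are marked. The *named* nodes of a round before $r$ are the pivots of its selected tests. The named nodes of round $r$ are $l_1,\dots,l_t$. For each round, the string records:

1. the numbers $u$ and $h$, the identities of the sampled rows, reference tuples and named nodes, and the positions of any selected tests;
2. which marked tight nodes lie in $U$;
3. the adjacency of each named node to the marked tight nodes.

Item 1 takes $O((\tau^{-6}+R)\log N)$ bits per round. Since $\tau^{-6}\le n^{6/7}$, this is $o(n)$ in total. By (2), items 2 and 3 take at most $\eta^2n/128$ bits in total.

The decoder processes the rounds in order and maintains $U\cap\mathcal S$, which initially equals $\mathcal S$. From $u$, $h$ and $\omega$, it finds the parameters, the centers and $\mathcal C_0$.

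The update of a row $\hat A_{l\cdot}$ uses only $\hat G$, the previous value of that row, and the adjacency of $l$ to the centers. By (R2), the sampled rows belong to the background, so the decoder knows them in full. By induction over the passes, it can therefore compute every $\hat G$. It can then compute $\hat A_{l\cdot}$ for every scattered or named node $l$. It also knows which columns are light, and with item 2 it obtains $\mathcal C$.

Whether a selected test accepts a scattered node depends only on entries of $A$ and $W$ in scattered or named rows and in columns of $\mathcal C$. All of these are known. So the decoder obtains the scattered part of the next set, which completes the induction.

Now write $f=f_{\mathcal T}+f_{\mathcal S}$, splitting the sum over $\mathcal C$ into tight and scattered columns. Let $\bar f_{\mathcal S}$ be $f_{\mathcal S}$ truncated to $[-4\sigma n,4\sigma n]$. The decoder can output
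$$x=(\hat A_{l_1j})_{j\in\mathcal T},\qquad Y=\Big(\frac{\bar f_{\mathcal S}(i,i';\mathbf l)}{4\sigma n}\Big)_{i,i'\in\mathcal T},$$
because all entries of $A$ in scattered columns belong to the background. On malformed strings it outputs zeros.

Given $\omega$, this is a fixed map that does not depend on the hidden vectors. Let $\mathcal E$ be the event that (3) holds and that the conclusion of Lemma A.1 holds for this map. Then $\mathbb P(\mathcal E)=1-o(1)$. On $\mathcal E$, as long as all rounds so far are regular,
$$\Big|\sum_{j\in\mathcal T}\hat A_{lj}\xi^k_j\Big|\le\eta n,\qquad\Big|\frac1{n^2}\sum_{i,i'\in\mathcal T}\xi^k_i\xi^k_{i'}\,\bar f_{\mathcal S}(i,i';\mathbf l)\Big|\le4\eta\sigma n \tag{5}$$
for all $l\in\mathcal T$, $\mathbf l\in\mathcal T^t$ and $k$.

Steps 3–5 are deterministic consequences of $\mathcal E$ and regularity.

**Step 3: typical rows rarely give a large value.** Fix $i,i'$ and draw $\mathbf l$ uniformly from $U^t$. Since $t$ is even, expanding the square gives
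$$\mathbb E f^2\le\sum_{s,s'\in\mathcal C}G_{ss'}^t .$$
If $|G_{ss'}|\ge2\tau$, then (R1) gives $|\hat G_{ss'}|\ge\tau$ and $G_{ss'}^t\le G_{ss'}^2\le4\hat G_{ss'}^2$. Every $s\in\mathcal C$ is light, and $|\mathcal C|\le2\sigma u$. Therefore
$$\mathbb Ef^2\le8\sigma ug+4\sigma^2u^2(2\tau)^{16}.$$
We now use Markov's inequality together with $D^2=\tau^{-14}$, $\Lambda\ge g^3$ and $\tau\le1/g$. This gives
$$p_0(i,i')\le\frac{8g}{c^2\sigma\Lambda}+\frac{2^{18}\tau^2}{c^2}=O\Big(\frac1{\sigma g^2}\Big)<\theta_0, \tag{6}$$
where the last inequality holds because $\sigma g\to\infty$.

**Step 4: tight rows often give a large value.** Let $X'\subseteq\mathcal T\cap U$ be a nonempty set whose members all satisfy (3) with the same index $k_0$. We claim that if $i,i'$ are uniform in $\mathcal T\cap U$ and $l_1,\dots,l_t$ are uniform in $X'$, all independent, then
$$\mathbb P(f\text{ is large})\ge c/12. \tag{7}$$

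By (R4) and the inductive hypothesis, $|\mathcal T\setminus\mathcal T^*|\le2\eta n$. Combining this with (3), the first bound in (5), and (R5), we get
$$\sum_{j\in\mathcal T\cap\mathcal C}W_{lj}\xi_j^{k_0}\ge(\kappa-4\eta)\sigma n\ge\kappa\sigma n/3\qquad\text{for every }l\in X'.$$
Let $\bar w_j$ be the average of $W_{lj}$ over $l\in X'$. Then $\sum_{j\in\mathcal T\cap\mathcal C}|\bar w_j|\ge\kappa\sigma n/3$. Since $|\mathcal T\cap\mathcal C|\le2\sigma n$, Hölder's inequality gives
$$\sum_{j\in\mathcal T\cap\mathcal C}\bar w_j^{\,t}\ge2\sigma n(\kappa/6)^t .$$

For the moment, let $i,i'$ be uniform in all of $\mathcal T$. By the symmetry of $A$ and by (3) applied to each $j$,
$$\sum_k\mathbb E\big[\xi_i^k\xi_{i'}^kf_{\mathcal T}\big]=\sum_{j\in\mathcal T\cap\mathcal C}\bar w_j^{\,t}\sum_k\Big(\frac1n\sum_{i\in\mathcal T}A_{ji}\xi^k_i\Big)^2\ge2\kappa^2(\kappa/6)^t\sigma n=4Kc\,\sigma n .$$
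Put $\tilde f=f_{\mathcal T}+\bar f_{\mathcal S}$. The second bound in (5) shows that the scattered columns cannot cancel this contribution:
$$K\,\mathbb E|\tilde f|\ge\sum_k\mathbb E\big[\xi_i^k\xi_{i'}^k\tilde f\big]\ge4K(c-\eta)\sigma n\ge2Kc\,\sigma n .$$
Since $|f_{\mathcal T}|\le2\sigma n$, we have $|\tilde f|\le\min\{|f|,6\sigma n\}$. Hence
$$2c\sigma n\le\mathbb E|\tilde f|\le c\sigma n+6\sigma n\,\mathbb P(f\text{ is large}),$$
so $f$ is large with probability at least $c/6$. Requiring $i,i'\in U$ removes probability at most $2\eta=c/12$. This proves (7).

**Step 5: good tests are plentiful.** Let $X\subseteq\mathcal T\cap U$ with $|X|\ge\eta_rn$. Call a test *good for $X$* if it accepts at least $c'|X|/K$ nodes of $X$ and at most $4g^{-1/t}u$ nodes in total. We claim that a uniform pivot tuple from $U^{t+1}$ gives a good test, for some position, with probability at least
$$\rho:=c'\Big(\frac{\eta_r}{KD}\Big)^{t+1}.$$

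Choose $X'\subseteq X$ as in Step 4 with $|X'|\ge|X|/K$, and draw $i,i',l_1,\dots,l_t$ as in (7). Consider the sequence $p_0,p_1,\dots,p_t$ along this tuple. It starts below $\theta_0$ by (6). If $f$ is large, it ends at $p_t=1=\theta_t$. So there is a fixed position $a$ with
$$\mathbb P(p_{a-1}<\theta_{a-1}\text{ and }p_a\ge\theta_a)\ge\frac c{12t}=2c'.$$
With probability at least $c'$, the prefix $(i,i',l_1,\dots,l_{a-1})$ therefore has two properties. It satisfies $p_{a-1}<\theta_{a-1}$, and at least a fraction $c'$ of the nodes $l_a\in X'$ satisfy $p_a\ge\theta_a$.

The test with this prefix and position $a$ accepts all those nodes, by (R1) and $\tau\le\theta_a$. For the same reason, every node it accepts has $p_a\ge\theta_a/4$. The average of $p_a$ over $U$ is $p_{a-1}$, so the test accepts at most $4u\theta_{a-1}/\theta_a=4g^{-1/t}u$ nodes. It is thus good for $X$.

Finally, a uniform tuple from $U^{t+1}$ lies in $(\mathcal T\cap U)^2\times(X')^{t-1}$ with probability at least $(\eta_r/(KD))^{t+1}$. This proves the claim.

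**Step 6: selecting the child.** Start with $X=\mathcal T\cap U$ and reveal the $R$ batches one at a time. While $|X|\ge\eta_rn$, select from the current batch a test that is good for $X$, and remove the nodes it accepts from $X$.

Each batch is independent of the set $X$ that it faces. The probability that good tuples have density at least $\rho$, yet the batch contains none, is at most $\exp(-\rho D^{t+2})\le1/N$. Here we use $D>D_0$ and $r=O(\log\log N)$.

If no batch fails, the final set satisfies $|X|\le\max\{\eta_rn,\,ne^{-c'R/K}\}=\eta_rn$. By Lemma A.2, the union of the selected tests has size at most $4Rg^{-1/16}u\le g^{-1/32}u$. It is therefore a child of $U$, and we take it as $U_{r+1}$.

The construction can fail only if $\mathcal E$ fails, a round is irregular, or a batch misses in the way just described. By a union bound and Lemma A.2, the total probability of failure is at most
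$$o(1)+\sum_{r\le r_{\max}}\Big(O(r^2/g_r^*)+R_r/N\Big)=o(1).\qquad\square$$

### B.2. Proof of Theorem 4.5

By Hoeffding's inequality, (4) fails with probability at most $2KNe^{-\eta^2n/2}$. Suppose that (3) and (4) hold, and let $U$ be the leaf given by Lemma 4.4.

Apply Lemma A.3 to the vote on $U$ in Step 2 of the algorithm. The expected number of misclassified nodes of $U$ is at most $D_0n\cdot KD_0^{-2}=o(n)$. With probability $1-o(1)$, this step therefore produces a set $U'=\hat{\mathcal T}\cap U$ with $|U'|\le2n$ and $|\mathcal T\setminus U'|\le2\eta n$.

Apply Lemma A.3 again to the vote on $U'$ in Step 3. Each node of $V$ is now misclassified with probability at most $KN^{-2}$. So $\mathcal T$ itself is output with probability $1-o(1)$.

For the running time, Lemma A.2 bounds both the size of the tree and the number of unions examined by $N^{O(J\log J)}$. Computing the residuals and all tests for one set takes polynomial time. Rounding $\hat G$ keeps the bit lengths polynomial. By Lemma A.3, each of the two votes returns $N^{O(1)}$ sets. This gives the stated bound. Finally, $J$ is bounded when $m\le n^{2-\varepsilon}$, and $J=O(\log\log N)$ in general.

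Independence of the background from the hidden vectors was used only for Lemma A.1 and for (4). Both bounds survive a union bound over $e^{\eta^2n/128}$ backgrounds fixed in advance. This proves the remark following the theorem. □

### B.3. Proof of Corollary 4.6

Let $w(y_1,\cdot),\dots,w(y_K,\cdot)$ be the given sections. Define
$$\phi_k=w(y_k,\cdot)-\mathbb E\,w(y_k,x_1),$$
which takes values in $[-1,1]$. Given the latent variables, draw the signs $\xi^k_j$ with means $\phi_k(x_j)$, independently of each other and of the graph. For fixed $k$, they are independent and unbiased. They are also independent of the background, so Assumption 4.1 holds.

Given $x_i$, choose $k$ such that $w(y_k,\cdot)$ is within $v/2$ of $w(x_i,\cdot)$. For $j\ne i$,
$$\mathbb E[A_{ij}\xi^k_j\mid x_i]=\psi_i\psi_j\,\langle w(x_i,\cdot),\phi_k\rangle\ge\psi_0^2\big(\operatorname{Var}w(y_k,\cdot)-v/2\big)\ge\psi_0^2v/2 .$$
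Given $x_i$, these terms are independent over $j$. Hoeffding's inequality and a union bound over $i$ give (3) with $\kappa=\psi_0^2v/4$.

For the SBM, we partition each listed set by a rule that is correct when the set is $\mathcal T$. For distinct $i,i'\in\mathcal T$, put
$$\Delta(i,i')=\max_{l\in\mathcal T\setminus\{i,i'\}}\Big|\frac1n\sum_{j\in\mathcal T}(A_{ij}-A_{i'j})A_{lj}\Big| .$$
By Hoeffding's inequality, with probability $1-o(1)$ every one of these averages is within $O(\sqrt{\log n/n})$ of
$$\sum_k\pi_k(B_{z_ik}-B_{z_{i'}k})B_{z_lk}.$$
This expression vanishes if $z_i=z_{i'}$. Otherwise, its values at $z_l=z_i$ and $z_l=z_{i'}$ differ by the positive constant $\sum_k\pi_k(B_{z_ik}-B_{z_{i'}k})^2$. Thus $\Delta(i,i')\le n^{-1/4}$ exactly when $z_i=z_{i'}$. □

### B.4. Proof of Proposition 4.7

(a) Let $P$ be the $\pm1$ adjacency matrix of $G(N,1/2)$ with a planted clique $\mathcal T$. Draw independent uniform signs $\chi_v$ for $v\in V$. Join $i$ and $j$ independently with probability $p$ if $P_{ij}\chi_i\chi_j=1$, and with probability $q$ otherwise.

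On $\mathcal T$, this is the two-community SBM with labels $\chi$. On all other pairs, the products $P_{ij}\chi_i\chi_j$ are independent uniform signs, independent of $\chi$. The background is therefore Erdős–Rényi with density $(p+q)/2$. Given a list containing $\mathcal T$, we find an $n$-clique of $P$ by checking each member.

(b) Choose $\mathcal T$ uniformly among the $n$-subsets of $V$, and put $d^*=\lfloor dN/n\rfloor$. Let the background consist of $d^*-d$ disjoint cliques of size $n/d$, placed uniformly at random inside $\mathcal S$.

Draw a uniform sign vector $\xi^1$ and set $\xi^2=-\xi^1$. Sort $\mathcal T$ by $\xi^1$, breaking ties at random, and cut it into $d$ consecutive cliques of size $n/d$. With probability $1-o(1)$, there are $n/2+o(n)$ positive signs. Since $d$ is even, all but $o(n)$ nodes of each clique then share a sign. So (3) holds with $\kappa=1/(2d)$.

The observed graph consists of $d^*$ disjoint cliques and possibly some isolated nodes. By symmetry, given this graph, $\mathcal T$ is a uniformly random union of $d$ of the cliques. There are $\binom{d^*}{d}\ge\lfloor N/n\rfloor^d$ such unions, which proves the bound. □
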